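# Heavy Ball Can Be Polynomially Faster than Nesterov's Method in Training Over-Parameterized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The heavy ball (HB) method and Nesterov's accelerated gradient (NAG) method differ only by a gradient correction. For two-layer ReLU networks, Liu et al. obtained a better convergence bound for NAG than for HB once the width exceeds a large multiple of $\lambda_0^{-4}$, where $\lambda_0$ is the least eigenvalue of the neural tangent kernel (NTK) matrix. We show that this ordering can be reversed, by a polynomial factor, at a width of the same order. We construct six unit inputs with bounded labels on which, from the standard Gaussian initialization, HB converges linearly and reaches any inverse-polynomial loss in $\kappa^{1+o(1)}$ iterations. Here $\kappa$ is the condition number of the NTK matrix. With the same hyper-parameters, NAG needs $\Omega(\kappa^{3/2})$ iterations to bring the loss below $\lambda_0$. The result holds for both the discrete algorithms and their high-resolution ODEs, and for all tunings within a fixed factor of the standard one.

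## 1 Introduction

Momentum is part of most optimizers used for neural networks. Its two classical forms are HB [2] and NAG [3]. On smooth strongly convex problems NAG has the stronger guarantee, and it is natural to expect the same on wide networks.

Liu et al. [1] support this expectation through high-resolution ODEs. For $n$ inputs, failure probability $\delta$ and width $m=\Omega(n^6\delta^{-3}\lambda_0^{-4})$, they bound the loss by a multiple of $e^{-\rho\sqrt{\lambda_0/2}\,t}$. The constant $\rho$ is $2-\sqrt2$ for HB and slightly larger for NAG, because the gradient correction adds damping. They expect the width requirement to be improvable. This raises a question: does the additional damping remain an advantage at smaller widths?

It can be a large disadvantage, for the following reason. To fit two nearby inputs with different labels, the network moves neurons across the thin wedge of weights that separate them. Each neuron contributes a limited amount, so the supply in the wedge can run out. Oscillations caused by the other inputs bring neighboring neurons into the wedge. The gradient correction damps these oscillations, so NAG can exhaust its supply while HB keeps a reserve.

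Our contributions are the following.

- First, we construct a dataset on which two oscillating modes form a beat. HB preserves the beat until its peak, while NAG damps it earlier.
- Second, we prove an upper bound on the training time of HB and a lower bound on that of NAG, on the same randomly initialized network. They differ by a factor $\kappa^{1/2-o(1)}$.
- Finally, the width is of order $\lambda_0^{-4}$. Hence the exponent 4 cannot be lowered in any theorem asserting that NAG is at least as fast as HB, even up to polylogarithmic factors.

## 2 Related Works

### 2.1 Momentum methods

HB can cycle on smooth strongly convex functions [10], and no constant tuning accelerates it on that whole class [11]. Shi et al. [9] introduced the high-resolution ODEs that isolate the gradient correction. Advantages of HB have been reported in stochastic training [12] and, empirically, near the edge of stability [13]. Our example uses exact gradients and step sizes at which both methods are stable.

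### 2.2 Neural Tangent Kernel

Building on the NTK [14], Du et al. [4] proved convergence of gradient descent at width $n^6\lambda_0^{-4}$. Song and Yang [5] reduced the power of $n$ to four. Accelerated rates were then obtained for HB [6], for NAG [7], and for their ODE models [1, 8]. These are all upper bounds. We know of no earlier result in which HB is polynomially faster than NAG in this model.

**Table 1.** Time to reach a small inverse-polynomial loss, for fixed $n$ and bounded labels.

| Work | Dynamics | Width | HB | NAG |
|---|---|---|---|---|
| [6] | discrete | $\ge C\lambda_0^{-4}$ | $\tilde O(\sqrt\kappa)$ | – |
| [7] | discrete | $\ge C\lambda_0^{-4}$ | – | $\tilde O(\sqrt\kappa)$ |
| [1] | ODE | $\ge C\lambda_0^{-4}$ | $\tilde O(\sqrt\kappa)$ | $\tilde O(\sqrt\kappa)$, better constant |
| **Our example** | both | $\asymp\lambda_0^{-4}$ | $\le\kappa^{1+o(1)}$ | $\Omega(\kappa^{3/2})$ |

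We borrow from [4, 5] the separation of the neurons that may change their activations. From [6, 7] we borrow the treatment of the residual as a perturbed linear system. Following individual kinks is familiar from work on univariate networks [15, 16].

## 3 Preliminary

### 3.1 Problem setting

For unit inputs $x_i$ and labels $y_i$, let
$$f_i=\frac1{\sqrt m}\sum_{r=1}^m a_r(w_r^\top x_i)_+,\qquad \Delta=f-y,\qquad \ell=\tfrac12\|\Delta\|^2 .$$
Initially $w_r\sim\mathcal N(0,I)$ and $a_r\sim\mathrm{unif}\{\pm1\}$, independently. Only $W=(w_r)$ is trained. The NTK matrix has entries $H^\infty_{ij}=k(\angle(x_i,x_j))$, where $k(\alpha)=(\pi-|\alpha|)\cos\alpha/(2\pi)$. Its extreme eigenvalues are $\lambda_0$ and $\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_0$.

Put $\sigma=0$ for HB and $\sigma=1$ for NAG. With $W_{-1}=W_0$ and $\nabla_j=\nabla\ell(W_j)$, the algorithms are
$$W_{j+1}=W_j+\beta(W_j-W_{j-1})-s\big[\nabla_j+\sigma\beta(\nabla_j-\nabla_{j-1})\big],\qquad \beta=e^{-\gamma\sqrt s}.\tag{1}$$
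Fix any $b\ge4$. A tuning is *admissible* if
$$1/b\le s\le1/\lambda_{\max},\qquad \sqrt{\lambda_0}/b\le\gamma\le b\sqrt{\lambda_0}.$$
For large $b$, this includes the tunings of [6, 7] on our data.

### 3.2 Continuous view of momentum methods

Write $\mathcal L=\partial_t^2+\gamma\partial_t$. The high-resolution ODEs, started from rest, are
$$\mathcal Lw_r=-\frac{a_r}{\sqrt m}\sum_i\chi_{ri}\,(\mathcal F\Delta)_i\,x_i,\qquad \mathcal Fg=c_*g+\sigma\sqrt s\,\dot g,\qquad c_*=1+\tfrac{\gamma\sqrt s}2.\tag{2}$$
For $\gamma=\sqrt{2\lambda_0}$ these are the equations of [1]. Here $\chi_{ri}=\mathbb I\{w_r^\top x_i>0\}$, with any value in $[0,1]$ allowed at a kink. Our results hold for every solution with locally Lipschitz velocity that satisfies (2) almost everywhere.

The iteration (1) has an exact description of the same kind. Put $c_*=\gamma\sqrt s/(1-\beta)$. At time $j\sqrt s$, let the velocity jump by $-c_*\sqrt s$ times the bracket in (1). Between these times let $\mathcal LW=0$. Then $W(j\sqrt s)=W_j$. In this case define
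$$\mathcal Fg(t)=c_*\big[g(t)+\sigma\beta\big(g(t)-g(t-\sqrt s)\big)\big],\qquad \mu=\sqrt s\sum_{j\ge0}\delta_{j\sqrt s},$$
with $g(t)=g(0)$ for $t<0$ and right-continuous velocities. For (2), let $\mu$ be Lebesgue measure.

In both cases, let $\psi$ solve $\mathcal L\psi=-(\mathcal F\Delta)\mu$, starting from rest at zero. A *cell* is an open region of constant activation pattern $\chi$. While neuron $r$ stays in a cell,
$$\mathcal L\Big(\sqrt m\,w_r-a_r\sum_i\chi_i\psi_ix_i\Big)=0.\tag{3}$$
There is one exception. For discrete NAG, the first impulse after entry leaves an extra velocity jump, bounded by a constant times the previous residual. A neuron that has never left its initial cell has scaled displacement exactly $a_r\sum_i\chi_i\psi_ix_i$.

### 3.3 The dataset

Fix $\delta\in(0,1)$, a sufficiently large constant $L=L(b)$, and any constant $M\ge3L^2/\sqrt\delta$. Given the width $m$, put
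$$\theta=\frac{\sqrt M}{m^{1/4}},\quad \tau=L^2\sqrt\theta,\quad t_0=\frac4{L\sqrt\theta},\quad A=\frac M{L\sqrt\theta},\quad D=\theta^{-4/5},\quad N=\theta\sqrt m=\frac M\theta,\quad Z=\frac A{L\theta}.$$
Thus $A\ll\theta^{-3/4}\ll D\ll N\ll Z$.

The constants $c,C>0$ depend only on $b$. The symbols $O$ and $o$ refer to $m\to\infty$ and may also depend on $\delta,L,M$. They are uniform in time, neuron and admissible tuning. The symbol $\tilde O$ also hides powers of $\log(1/\theta)$.

The inputs are $x_i=(\cos\alpha_i,\sin\alpha_i)$, with
$$\alpha_{\pm1}=\pm\theta,\qquad\alpha_{\pm2}=\pm\tau,\qquad\alpha_{\pm3}=\pm q\tau,\qquad q\in[7,8].$$
Let $\mathbf e\in\mathbb R^6$ have entries $\pm1$ at the indices $\pm1$ and zeros elsewhere. Let $\Pi$ be the orthogonal projection onto $\mathbf e^\perp$, and let $K=\Pi H^\infty\Pi$ act on $\mathbf e^\perp$. The odd vectors in $\mathbf e^\perp$, meaning those with $v_{-i}=-v_i$, vanish at $\pm1$ and form a $K$-invariant plane. On this plane put
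$$P(v)=\cos\theta\,(v_2\cos\alpha_2+v_3\cos\alpha_3).$$

**Lemma 1.** *For large $m$, we have $c\theta\le\lambda_0\le\theta$, $\lambda_{\max}=3+o(1)$ and $K\succeq c\tau I$. For some $q\in[7,8]$, the odd plane has eigenpairs $(\Lambda_j,v^{(j)})$, $j=1,2$, with*
$$\Lambda_j\le C\tau,\qquad P(v^{(j)})=1,\qquad\|v^{(j)}\|\le C,\qquad\sqrt{\Lambda_2}-3\sqrt{\Lambda_1}=L\sqrt\theta .$$

Fix this $q$. The labels are
$$y=\bar y+y_*\mathbf e,\qquad \bar y=A\big(\Lambda_2v^{(2)}-\Lambda_1v^{(1)}\big),\qquad y_*=\frac M{\sqrt{2\pi}}+\frac{1.8\,\theta A}\pi .$$
They do not depend on the initialization, and $M/2\le\|y\|\le CLM$. Hence $m\asymp\|y\|^2\lambda_0^{-4}$, $\kappa\asymp1/\theta$ and $\gamma\asymp\sqrt\theta$.

We work on the following event.

- **(G1)** For every subset of $\{\pm1\}\times\mathbb R^2$ whose two slices are Boolean combinations of at most 50 half-planes, the fraction of pairs $(a_r,w_r(0))$ in it is within $O(\theta^2)$ of its probability.
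- **(G2)** $\max_r\|w_r(0)\|\le\log(1/\theta)$.
- **(G3)** $\|f(0)\|\le M/L^2$.

For large $m$, each condition fails with probability at most $\delta/3$. For (G1), apply Markov's inequality to the bound $O(\sqrt{v/m})$ on the expected uniform deviation over a class of VC dimension $v$ [17, Theorem 8.3.23]. For (G2) use Gaussian tails, and for (G3) use $\mathbb E\|f(0)\|^2=3$.

### 3.4 Residual dynamics

Decompose $\Delta=R-d\,\mathbf e$ and $\psi=\varphi+\zeta\mathbf e$, with $R,\varphi\perp\mathbf e$. Then $\ell=d^2+\frac12\|R\|^2$, and (G3) gives $0.39M\le d(0)\le0.41M$. With $E=\Pi f-K\varphi$, we have
$$\mathcal L\zeta=(\mathcal Fd)\mu,\qquad\mathcal L\varphi=-(\mathcal FR)\mu,\qquad R=K\varphi-\bar y+E .$$
Let $(\varphi^0,R^0)$ solve the last two equations with $E=0$.

**Lemma 2.** *With $\nu=\gamma/2+c\sigma\tau$, we have $\|R^0\|+\|K^{1/2}\dot\varphi^0\|=O(e^{-\nu t})$ and*
$$\|R-R^0\|+\|K^{1/2}(\dot\varphi-\dot\varphi^0)\|\le Ce^{-\nu t}\|E(0)\|+C\int_0^te^{-\nu(t-u)}\|\dot E(u)\|\,\mathrm du .$$
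*The vectors $\varphi^0,R^0$ are odd, and $\|\varphi^0\|\le CA$. Moreover:*

*(a) For NAG, $|P(\varphi^0)|\le1.55A$ at all times.*

*(b) For HB, $P(\varphi^0)\ge1.98A$ on a subset of $[0,0.9t_0]$ of $\mu$-measure at least $ct_0$.*

**Neuron coordinates.** Write $\sqrt m\,w_r=(X_r,U_r)$ and
$$p_r=a_r\,\mathrm{sgn}(U_r)X_r\cos\theta,\qquad h_r=|U_r|\sin\theta,\qquad z_r=\min\{(h_r-p_r)_+,\,2h_r\}.$$
A neuron is *upstream* if $p_r\le-h_r$, *in the gap* if $|p_r|<h_r$, and *downstream* if $p_r\ge h_r$. The neurons in the gap are those that separate $x_1$ from $x_{-1}$. The quantity $z_r$ is the part of the gap still to be crossed.

Put $\langle g\rangle_{\mathcal C}=m^{-1}\sum_{r\in\mathcal C}g_r$, omitting $\mathcal C$ when the sum is over all neurons. Checking the four sign patterns of $(a_r,U_r)$ gives the exact identity
$$2d=2y_*+\langle z\rangle-2\sin\theta\,\langle(aU)_+\rangle.\tag{4}$$

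Suppose $U_r$ keeps its sign. In the upstream cell adjacent to the gap, (3) reads $\mathcal L(p_r-Q_r(\varphi))=0$. Here $Q_r$ is a linear form of norm at most $2$ that equals $P$ on odd vectors. In the gap, (3) reads
$$\mathcal L\big(p_r-Q_r(\varphi)-\cos^2\theta\,(\zeta\pm\varphi_1)\big)=0,\tag{5}$$
and the total linear form in $\varphi$ has norm at most $\sqrt3$. Outside the gap, $\zeta$ does not enter the equation for $X_r$.

**Sets of neurons.** Let $\mathcal B$ consist of the neurons that start in the gap or satisfy $\sqrt m\,|w_r(0)^\top x_i|\le3D$ for some $i$. Define
$$\mathcal R=\{r\in\mathcal B:h_r(0)\ge D\},\qquad \mathcal C_0=\{r:|p_r(0)|\le h_r(0)-3D\},$$
$$\mathcal S(\rho)=\{r\in\mathcal R:p_r(0)\ge-h_r(0)-\rho\}.$$
Since $D/\sqrt m=O(\theta^{6/5})$ and $D/N=O(\theta^{1/5})$, (G1) gives
$$|\mathcal B|\le C\theta m,\qquad|\mathcal B\setminus\mathcal C_0|=O(\theta^{6/5}m),\qquad|\mathcal B\setminus\mathcal R|=O(\theta^{7/5}m).\tag{6}$$
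A neuron of $\mathcal R$ is *captured* once $p_r\ge-h_r(0)+D$.

**A stopping time.** For a function $g$, let $g^*(t)=\sup_{u\le t}e^{-\gamma(t-u)/4}\|g(u)\|$, taking the essential supremum where needed. Let $T$ be the first time at which one of the inequalities
$$\|\varphi\|\le D,\qquad|\zeta|\le Z,\qquad\theta^{1/10}d^*\le d\le M\tag{7}$$
becomes an equality. The next three lemmas hold on $[0,T]$, for both methods.

**Lemma 3.** *Neurons outside $\mathcal B$ stay in their initial cells. For all $r$,*
$$|\dot\zeta|+|\dot X_r|\le Cd^*/\gamma,\qquad|\dot d|+\|\dot E\|\le C\gamma d^*,$$
$$\|\dot\varphi\|=O(\theta^{-1/4}d^*),\qquad\|\Delta\|+|\dot U_r|=O(d^*).$$
*Also $\mathcal L\zeta=(1+o(1))d\,\mu$, so $\zeta$ is nondecreasing, and $\int_0^td^*=O(1/\gamma+\gamma\zeta(t))$. Consequently $U_r=U_r(0)+O(1/\theta)$ and $h_r=h_r(0)+O(1)$. If $U_r$ never vanishes, then $\dot p_r\ge-O(\theta^{-1/4}d^*)$.*

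**Lemma 4.** *Put $G(t)=\exp(-\zeta(t)^2/(8N^2))$.*

*(a) For $|\rho|\le D$,*
$$\Big|\,2d-\tfrac{2\theta}\pi(1.8A-\rho)-\langle z\rangle_{\mathcal S(\rho)}+\langle2h-z\rangle_{\mathcal R\setminus\mathcal S(\rho)}\Big|\le5\theta A/L .$$

*(b) Suppose every neuron of $\mathcal C\subset\mathcal R$ is captured by time $\min(t,t_0)$. Then all but $(\theta^{1-o(1)}G+O(\theta^2))m$ of them satisfy $z_r(t)=O(\theta^{-3/4}d^*)$, and*
$$\langle z\rangle_{\mathcal C}\le\theta^{-o(1)}G+o(d)+o(\sqrt\theta).$$

*(c) If $G(t)\ge\theta^{3/4}$, at least $\theta^{1+o(1)}G(t)m$ neurons of $\mathcal C_0$ stay in the gap with $z_r\ge N/2$ throughout $[0,t]$.*

**Lemma 5.** *If $T<\infty$, then $\|\varphi(T)\|=D$ or $\zeta(T)=Z$.*

## 4 Main results

Both theorems concern the dataset of Section 3.3, with $m$ sufficiently large. They hold on one event of probability at least $1-\delta$, for every admissible tuning, and for both (1) and (2). For (1), iteration $j$ corresponds to $t=j\sqrt s$.

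### 4.1 Convergence analysis of HB

**Theorem 1.** *HB satisfies*
$$\ell(t)\le O(1)\exp\big(-\lambda_0^{1+o(1)}\,t\big)\qquad\text{for all }t\ge0 .$$

**Remark 1.** For each fixed $j\ge1$, HB brings the loss below $\lambda_0^j$ in $\kappa^{1+o(1)}$ iterations. The proof accounts for every activation change and does not use the estimates of [1].

The proof has three parts.

1. The peak of the beat lets HB capture more neurons than the labels require.
2. The surplus keeps some neurons in the gap forever, and gives $T=\infty$.
3. These neurons force linear convergence.

The first two parts are the following lemma. The third is in Section A.8.

**Lemma 6.** *Under HB, all of $\mathcal S(1.9A)$ is captured by time $t_0$. Moreover $T=\infty$, and $G\ge\theta^{1/2+o(1)}$ at all times.*

### 4.2 Convergence analysis of NAG

**Theorem 2.** *NAG satisfies*
$$\ell(t)\ge\lambda_0\qquad\text{for all }t\le(c/L)\,\lambda_0^{-3/2}.$$

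**Remark 2.** Every admissible tuning of HB is therefore faster than every admissible tuning of NAG, by a factor at least $\kappa^{1/2-o(1)}$. Up to the $o(1)$, this is the factor by which momentum improves on gradient descent for quadratics.

**Remark 3.** Theorem 2 is consistent with [1, 7], whose width conditions have unspecified constants. Since $M$ may be any large constant, it shows that those constants must grow at least like $\|y\|^2$. Conversely, [1, 7] give NAG the accelerated rate above a sufficiently large multiple of $\lambda_0^{-4}$. For fixed $n$ and bounded labels, our width thus has the largest possible order.

The proof, in Section A.9, rests on the counterpart of Lemma 6.

**Lemma 7.** *Under NAG, on $[0,T]$ we have $\|\varphi\|\le CA$, and every neuron of $\mathcal R\setminus\mathcal S(1.7A)$ stays upstream.*

## 5 Conclusion and Future Work

Within a constant factor of the width used in NTK analyses of momentum, the gradient correction can cost a factor $\kappa^{1/2-o(1)}$. The damping that improves the bound in [1] also limits which neurons training can reach.

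Our example is a worst-case construction and says nothing about typical data. It does not cover frictions far below $\sqrt{\lambda_0}$ or time-varying schedules. We also leave open whether the exponent $1/2$ can be increased, and whether NAG can fail to converge at all on an instance of this kind that HB solves.

## A Supplementary materials

### A.1 Proof of Lemma 1

Keeping only the first coordinate of the inputs gives
$$v^\top H^\infty v\ge\mathbb E\Big(\sum_i\chi_iv_i\cos\alpha_i\Big)^2.$$
Consider the event that exactly the inputs of index at least $j$ are active. It has probability $\theta/\pi$ for $j=1$, and at least $c\tau$ for the other five indices. The six corresponding tail sums determine $v$ through a bounded linear map. When $v_1=v_{-1}$, the five sums with $j\ne1$ suffice. Hence $\lambda_0\ge c\theta$ and $K\succeq c\tau I$.

Since $k(\alpha)=\frac12-\frac{|\alpha|}{2\pi}+O(\alpha^2)$, we have $\lambda_{\max}=3+o(1)$. Testing on $\mathbf e$ gives $\lambda_0\le\theta$. On the odd plane, $K$ has the matrix
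$$\big[k(\alpha_i-\alpha_j)-k(\alpha_i+\alpha_j)\big]_{i,j\in\{2,3\}}=\frac\tau\pi\begin{pmatrix}1&1\\1&q\end{pmatrix}+O(\tau^2).$$
The limiting ratio of its eigenvalues is below $8.6$ at $q=7$ and above $9.4$ at $q=8$. Since $L\sqrt\theta=o(\sqrt\tau)$, continuity gives the required $q$.

Finally, $P$ tends to the form $(1,1)$, and $(1,-1)$ is not an eigenvector of the limiting matrix for any $q\in[7,8]$. So the eigenvectors normalized by $P=1$ are bounded. ∎

### A.2 Proof of Lemma 2

Work along an eigenvector of $K$, with eigenvalue $\Lambda\in[c\tau,1/s]$. Note that $\gamma=o(\sqrt\Lambda)$.

*The ODE.* The state $(R,\sqrt\Lambda\dot\varphi)$ has forcing at most $C|\dot E|$ and generator
$$J=\begin{pmatrix}0&\sqrt\Lambda\\-c_*\sqrt\Lambda&-\gamma-\sigma\sqrt s\Lambda\end{pmatrix}.$$
Its eigenvalues are $-\nu_\Lambda\pm i\omega$, where $2\nu_\Lambda=\gamma+\sigma\sqrt s\Lambda$ and $\omega^2=c_*\Lambda-\nu_\Lambda^2\ge\Lambda/2$. Therefore
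$$e^{tJ}=e^{-\nu_\Lambda t}\big[\cos(\omega t)I+\omega^{-1}\sin(\omega t)(J+\nu_\Lambda I)\big]$$
has norm at most $Ce^{-\nu_\Lambda t}$.

*The iteration.* Put $\xi=s\Lambda$ and $\beta'=\beta(1-\sigma\xi)$. At step $j$, the state $(R_j,\sqrt{\Lambda/s}\,(\varphi_j-\varphi_{j-1}))$ is forced by bounded multiples of the increments of $E$. Its matrix is
$$J=\begin{pmatrix}1-\xi&\beta'\sqrt\xi\\-\sqrt\xi&\beta'\end{pmatrix},\qquad\det J=\beta' .$$
The quantity $4\det J-(\operatorname{tr}J)^2$ equals $2(1+\beta)\xi-\xi^2-(1-\beta)^2$ for HB. For NAG it equals $(1-\xi)[(1+\beta)^2\xi-(1-\beta)^2]$.

For NAG with $\xi\ge1/2$, the spectral radius is at most $2^{-1/2}$, so $\|J^j\|\le C(3/4)^j$. In all other cases the quantity is at least $c\xi$. The eigenvalues are then $e^{(-\nu_\Lambda\pm i\omega)\sqrt s}$, with $e^{-2\nu_\Lambda\sqrt s}=\beta'$, and
$$J^j=\beta'^{\,j/2}\Big[\cos(j\omega\sqrt s)I+\frac{\sin(j\omega\sqrt s)}{\sqrt{\beta'}\sin(\omega\sqrt s)}\Big(J-\frac{\operatorname{tr}J}2I\Big)\Big].$$
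The last matrix has norm at most $C\sqrt\xi$, so $\|J^j\|\le C\beta'^{\,j/2}$. Between impulses, $\dot\varphi$ decays exponentially and $\dot R=\Lambda\dot\varphi+\dot E$. Thus the bounds extend to all times.

In both cases, variation of constants gives the two norm estimates.

*The beat.* The choice of $\bar y$ gives
$$\varphi^0=A\big[(1-g_2)v^{(2)}-(1-g_1)v^{(1)}\big],\qquad P(\varphi^0)=A(g_1-g_2),$$
where $g_j$ is the residual in mode $\Lambda_j$, normalized by $g_j(0)=1$. The formulas above give, uniformly in $t$,
$$g_j(t)=e^{-\nu_{\Lambda_j}t}\cos\omega_jt+o(1),\qquad\omega_j=\sqrt{\Lambda_j}\,\big(1+O(\sqrt\theta)\big).$$
Hence $\varpi:=\omega_2-3\omega_1=(1+o(1))L\sqrt\theta$.

For (a), let $u,v\in[0,1]$. By convexity in $(u,v)$,
$$|u\cos x-v\cos3x|\le\max\{1,\,4|\cos x|\sin^2x\}\le\frac8{3\sqrt3}<1.54 .$$
Replacing $\omega_2$ by $3\omega_1$ changes $g_2$ by at most $\varpi te^{-c\tau t}\le C/L$. This proves (a).

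For (b), take the times with $|\varpi t-\pi|\le0.05$ and $\operatorname{dist}(\omega_1t,2\pi\mathbb Z)\le0.02$. They lie in $[0,0.9t_0]$. They have $\mu$-measure at least $ct_0$, because $\varpi\ll\omega_1\ll1$. At these times $\cos\omega_1t-\cos\omega_2t\ge1.99$, and $e^{-\gamma t/2}\ge1-C/L$. ∎

### A.3 Proof of Lemma 3

*Neurons outside $\mathcal B$.* Until such a neuron leaves its cell, its scaled displacement is at most $\sqrt6D+2\theta Z<3D$. So it never leaves.

Together, these neurons contribute $H'\psi$ to $f-f(0)$, where $H'$ is their Gram matrix. By (G1) and (6), and because they do not separate $x_1$ from $x_{-1}$,
$$\|H'-H^\infty\|\le C\theta,\qquad\|H'\mathbf e\|\le C\theta\tau.\tag{8}$$
Put $V=\|\dot\psi\|+\max_r(|\dot X_r|+|\dot U_r|)$ and $F=\|\Delta\|+\|\dot\Delta\|$. Then (4), (6) and (8) give
$$|\dot d|+\|\dot E\|\le C\theta V.\tag{9}$$

*Speed of one neuron.* Since $|\mathcal LU_r|\le C\tau F^*\mu$, we have $|\dot U_r|\le C\tau F^*/\gamma=O(F^*)$.

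Suppose $\dot X_r(t)>F^*(t)$, and take the maximal interval ending at $t$ on which this holds. At its start, $\dot X_r\le CF^*$. On the interval, all six preactivations increase strictly, because $\tau|\dot U_r|=o(F^*)$. So the neuron visits at most seven cells.

In each cell, (3) shows that $e^{\gamma u}\dot X_r(u)$ has the same increment as $e^{\gamma u}a_r\sum_i\chi_i\dot\psi_i(u)\cos\alpha_i$. Impulses at cell boundaries and the exceptions to (3) add a bounded number of velocity jumps, each at most $CF^*$. Summing, and treating negative velocities in the same way, gives
$$|\dot X_r|\le C\big((\dot\psi)^*+F^*\big).\tag{10}$$

*Closing the estimates.* We have $d^*\ge d(0)e^{-\gamma t/4}$. So Lemma 2 and (9) give $\|R\|+\|K^{1/2}\dot\varphi\|=O(d^*+\gamma V^*)$. It follows that
$$F=O(d^*+\gamma V^*),\qquad\|\dot\varphi\|=O(\theta^{-1/4})(d^*+\gamma V^*).$$
The equation for $\zeta$ gives $|\dot\zeta|\le C(d^*+\theta V^*)/\gamma$. With (10), we obtain $V^*\le Cd^*/\gamma+o(V^*)$. This proves the four displayed bounds of the lemma.

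By (7), $(\dot d)^*=o(d)$, so $\mathcal Fd=(1+o(1))d$. In particular $e^{\gamma t}\dot\zeta$ is nondecreasing. Now repeat the argument for (10) with $-p_r$ in place of $X_r$. By (5), the increments due to $\zeta$ are nonpositive and can be dropped. This gives $-\dot p_r\le C((\dot\varphi)^*+F^*)=O(\theta^{-1/4}d^*)$.

*The integral.* Almost everywhere, the derivative of $d^*$ is $-\gamma d^*/4$ where $d^*>d$, and $\dot d$ where $d^*=d$. Thus
$$-\gamma d^*/4\le(d^*)'\le-\gamma d^*/4+C\gamma d.\tag{11}$$
So $\int_0^td^*\le4M/\gamma+C\int_0^td$. Also
$$\int_0^td\le C\int_{[0,t]}\mathcal L\zeta=C(\dot\zeta+\gamma\zeta).$$
This proves the integral bound. Since $\gamma Z=O(1/\theta)$, the bounds on $U_r$ and $h_r$ follow. ∎

### A.4 Proof of Lemma 4

**(a)** Call a neuron *available* if $p_r(0)\ge-h_r(0)-\rho$. Define
$$\Gamma(t)=2\sin\theta\,\langle(aU)_+\rangle-\langle2h\rangle_{\rm unavailable}.$$
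Then (4) becomes
$$2d=2y_*-\Gamma+\langle z\rangle_{\rm available}-\langle2h-z\rangle_{\rm unavailable}.$$
Neurons outside $\mathcal B$ contribute zero to the last two sums. Those in $\mathcal B\setminus\mathcal R$ contribute $O(D\theta^{7/5})=o(\sqrt\theta)$.

Initially, $p_r$ is $\mathcal N(0,m\cos^2\theta)$ and independent of $h_r$. With $\Phi$ the normal distribution function,
$$\mathbb E\,\Gamma(0)=\mathbb E\Big[h\Big(2\Phi\Big(\frac{h+\rho}{\sqrt m\cos\theta}\Big)-1\Big)\Big]=\sqrt{\tfrac2\pi}\,M+\tfrac2\pi\theta\rho+O(\theta^2).$$
Integrating (G1) over the level sets of $h$, and using (G2), gives $\Gamma(0)-\mathbb E\Gamma(0)=\tilde O(N\theta^2)=o(\sqrt\theta)$.

Each summand of $\Gamma$ is $2\theta$-Lipschitz in $U_r$. Outside $\mathcal B$ we have $|U_r-U_r(0)|\le2\theta Z+C\tau D$, and in $\mathcal B$ the change is $O(1/\theta)$. Hence $|\Gamma(t)-\Gamma(0)|\le4\theta A/L+o(\sqrt\theta)$. Since $\theta A/L$ is a constant multiple of $\sqrt\theta$, (a) follows.

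**(b)** Suppose $U_r$ never vanishes, which holds for all $r\in\mathcal R$. Let the neuron be in the gap during $(t_1,t_2)$. We claim that
$$p_r(t_2)-p_r(t_1)=\zeta(t_2)-\zeta(t_1)+O(N),\tag{12}$$
$$z_r(t_2)\le z_r(t_1)+O\big(\theta^{-3/4}d^*(t_2)\big).\tag{13}$$

To get (12), integrate (5). The velocity mismatch at entry is at most $CM/\gamma$ and decays at rate $\gamma$, so it contributes at most $CN$. The terms $\|\varphi\|$ and $\theta^2\zeta$ are $o(N)$.

For (13), (5) and the one-sided bound of Lemma 3 give
$$\dot z_r(t)\le-\tfrac12\int_{(t_1,t]}e^{-\gamma(t-u)}d(u)\,\mu(\mathrm du)+O(\theta^{-1/4}d^*(t)).$$
By (11), $d^*$ changes by at most a constant factor in time $1/\gamma$. So for $t\ge t_1+1/\gamma$, (7) gives $\dot z_r\le-c\theta^{-2/5}d^*$. If $t_2-t_1\ge2/\gamma$, this decrease outweighs any earlier increase. If $t_2-t_1<2/\gamma$, (13) follows by integrating the error term.

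Since $\theta^{-3/4}\ll D$, (13) shows that a captured neuron never returns upstream. If it has been downstream at or after its capture, apply (13) to its current visit to the gap, if any. This gives $z_r(t)=O(\theta^{-3/4}d^*(t))$.

Otherwise the neuron has stayed in the gap since its capture. At that time $\zeta=O(N)$, so (12) forces $2h_r(0)\ge\zeta(t)-O(N)$. By Gaussian tails and (G1), the number of such neurons in $\mathcal B$, divided by $m$, is at most
$$C\theta\exp\Big(-\tfrac12\Big(\frac\zeta{2N}-O(1)\Big)_+^2\Big)+O(\theta^2)\le\theta^{1-o(1)}G+O(\theta^2).$$
Each of them has $z_r=\tilde O(N)$. The other neurons contribute $O(\theta^{1/4}d^*)=o(d)$ to $\langle z\rangle_{\mathcal C}$.

**(c)** Take the neurons with
$$N\le h_r(0)-\zeta(t)/2\le2N,\qquad3D\le p_r(0)+h_r(0)\le N.$$
By (G1), there are at least $\theta^{1+o(1)}G(t)m$ of them. While they remain in the gap, their displacement is within $\sqrt3D$ of $\zeta\cos^2\theta$. Since $\zeta$ is nondecreasing, they stay in the gap with $z_r\ge N/2$ up to time $t$. ∎

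### A.5 Proof of Lemma 5

We show that both inequalities for $d$ in (7) stay strict. Lemma 4(a) with $\rho=0$, together with (6), gives
$$2d=\langle z\rangle_{\mathcal C_0}+\tilde O(\theta^{1/5}).$$
Computing as in Section A.4, $\langle h\rangle_{\mathcal C_0}=\sqrt{2/\pi}\,M+o(1)$. Hence $d<0.9M$.

The neurons of $\mathcal C_0$ are captured at time zero. So Lemma 4(b,c) gives
$$\theta^{o(1)}G\le d\le\theta^{-o(1)}G\qquad\text{while }G\ge\theta^{1/20}.\tag{14}$$
In this period $d>2\theta^{1/10}d^*$.

Suppose $G$ reaches $\theta^{1/20}$ at time $t_1$. Let $u\le t_1$ attain the supremum defining $d^*(t_1)$. On $[u,t_1]$, $d^*$ decays exactly at rate $\gamma/4$. So Lemma 3 gives $\zeta(t_1)-\zeta(u)=O(N)$, and $G(u)\le\theta^{-o(1)}G(t_1)$. By (14), the inequality
$$d(t)\ge\theta^{1/40}d^*(t)\tag{15}$$
holds at $t=t_1$.

Assume (15) at some $t\ge t_1$, and take $t\le t'\le t''\le\min(t+1/\gamma,T)$. We bound the contributions to $d(t')-d(t'')$ in (4).

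- Changes in $U$ contribute $O(\sqrt\theta\,d^*(t))$. This covers all neurons outside $\mathcal B$.
- Neurons of $\mathcal B$ with $z_r(t')=O(\theta^{-3/4}d^*)$ contribute at most $O(\theta^{1/4}d^*(t))$.
- By Lemma 4(b) and (6), at most $\theta^{21/20-o(1)}m$ neurons remain. Each moves by $O(d^*(t)/\theta)$.

Therefore
$$d(t'')\ge d(t')-\theta^{1/20-o(1)}d^*(t)=d(t')-o(d(t)).$$
So $d\ge c\theta^{1/40}d^*$ throughout this time window.

If the window reaches $t+1/\gamma$, then $d(t+1/\gamma)\ge(1-o(1))\bar d$, where $\bar d$ is the maximum of $d$ on the window. Also $d^*(t+1/\gamma)\le\max\{e^{-1/4}d^*(t),\bar d\}$. Thus (15) holds at $t+1/\gamma$, and induction finishes the proof. ∎

### A.6 Proof of Lemma 6

On $[0,\min(t_0,T)]$, Lemma 3 gives $\int(|\dot d|+\|\dot E\|)\le CM/L$. We also have $K(\varphi-\varphi^0)=R-R^0-E$. So (G3) and Lemma 2 yield
$$d\ge M/3,\qquad\|R-R^0\|\le CM/L,\qquad\|\varphi-\varphi^0\|\le CA/L^2.\tag{16}$$
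In addition $\zeta=O(N)$, so $T>t_0$ by Lemma 5.

Suppose $r\in\mathcal S(1.9A)$ is not captured by time $t_0$. Then it does not reach the downstream side. Put $\tilde p=p_r-Q_r(\varphi)$. In the adjacent upstream cell, $\mathcal L\tilde p=0$. In the gap, (5), (16) and $R^0_1=0$ give
$$\mathcal L\tilde p=c_*\cos^2\theta\,(d\pm R_1)\,\mu\ge\tfrac M4\mu .$$
On their common boundary, the force is a convex combination of these two values.

So $\tilde p$ is nondecreasing while the neuron is in this region. This keeps $p_r\ge-h_r(0)-CA$. The upstream cell has length at least $c\tau D/\theta\gg A$, so the neuron stays in the region.

At the times given by Lemma 2(b), we have $Q_r(\varphi)\ge1.95A$. Then $p_r\ge-h_r(0)+0.05A$, and the neuron is in the gap. Consequently
$$\tilde p(t_0)-\tilde p(0)=\int_{[0,t_0]}\frac{1-e^{-\gamma(t_0-u)}}\gamma\,\mathcal L\tilde p(\mathrm du)\ge cMt_0^2\ge cN/L^2\gg D .$$
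So the neuron is captured after all, a contradiction.

For $t\in[t_0,T]$, Lemma 4(a,b) with $\rho=1.9A$ now gives
$$0<(2-o(1))d\le-\Big(\frac{0.2}\pi-\frac5L-o(1)\Big)\theta A+\theta^{-o(1)}G .$$
Hence $G\ge\theta^{1/2+o(1)}$, and $\zeta=\tilde O(N)\ll Z$. Lemma 3 then gives
$$\|\varphi\|=O(\theta^{-1/4})\int_0^td^*=\tilde O(\theta^{-3/4})\ll D.$$
By Lemma 5, $T=\infty$. ∎

### A.7 Proof of Lemma 7

In the coordinate $X_r$, the kinks of neuron $r$ lie at $-U_r\tan\alpha_i$. They move by $O(\tau/\theta)=o(N)$.

During a visit to any cell other than the gap, (3) and Lemma 3 show that $X_r$ moves by at most $CD+CM/\gamma^2\le CN$. Every visit starts at a kink or at time zero. So each neuron of $\mathcal B$ is always within $CN$ of the gap or of one of its four outer kinks.

For $r\in\mathcal R$, these five sets are at least $c\tau D/\theta\gg N$ apart. By continuity, the neuron stays near the one where it started. Hence $|X_r-X_r(0)|\le3h_r(0)+CN$. For $r\in\mathcal B\setminus\mathcal R$, the displacement is $O(\tau D/\theta)=O(\theta^{-13/10})$.

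We have $\langle h\rangle_{\mathcal B}\le CM$, and the changes of $U_r$ in $\mathcal B$ affect $f$ by $O(\tau)$. So by (6), $\mathcal B$ contributes at most $CM$ to $\|f-f(0)\|$. With (8) and $\theta\tau Z=M$, this gives
$$\|E\|\le\|f(0)\|+C\theta D+C\theta\tau Z+CM\le CM.$$

For NAG, Lemma 2 has $\nu\ge c\tau$. Thus $\|R-R^0\|\le C(M+\gamma M/\tau)\le CM$. It follows that
$$\|\varphi-\varphi^0\|\le CM/\tau=CA/L.$$
Hence $\|\varphi\|\le CA$, and Lemma 2(a) gives $|Q_r(\varphi)|\le1.6A$.

Now take $r\in\mathcal R\setminus\mathcal S(1.7A)$. If it starts near an outer kink, it never reaches the gap. Otherwise it starts in the adjacent upstream cell, within $3D$ of the gap. There
$$p_r=p_r(0)+Q_r(\varphi)\le-h_r(0)-0.1A,$$
so it never leaves that cell. ∎

### A.8 Proof of Theorem 1

By Lemma 6, all the estimates hold for all time. Fix $t\le t'$, and put $\bar d=\max_{[t,t']}d$ and $I=\int_t^{t'}d$. Using $d^*\le\theta^{-1/10}d$, we bound the contributions to $2d(t')-2d(t)$ in (4).

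1. *Changes in $U$.* Outside $\mathcal B$ we have $|\dot U_r|\le C\tau\|\dot\varphi\|+2\theta\dot\zeta=O(\theta^{1/4}d^*)$. In $\mathcal B$ we have $|\dot U_r|=O(d^*)$. So all changes in $h_r$ and in $\sin\theta\,(a_rU_r)_+$ contribute $O(\theta^{23/20}I)$.

2. *Neurons of $\mathcal B$ whose $U_r$ vanishes at some time.* They have $|U_r(0)|=O(1/\theta)$, so by (G1) there are $O(\theta^2m)$ of them. Their speed is at most $Cd^*/\gamma$, so they contribute $O(\theta^{7/5}I)$.

3. *The reserve.* Lemmas 4(c) and 6 let us select $\theta^{3/2+o(1)}m$ neurons that stay in the gap during $[0,t']$. Each satisfies $\dot z_r=-\dot\zeta\cos^2\theta+O(\theta^{-1/4}d^*)$. Integrating the equation for $\zeta$ gives
$$\gamma\big(\zeta(t')-\zeta(t)\big)\ge I/2-C\theta^{-1/10}\bar d/\gamma.$$
So these neurons contribute at most $-\theta^{1+o(1)}I+o(\bar d)$.

4. *The other neurons of $\mathcal B$.* Let $t_1$ be the last time in $[t,t']$ with $z_r=0$, or $t$ if there is none. Let $t_2$ be the first time in $[t_1,t']$ with $z_r=2h_r$, or $t'$ if there is none. Applying (13) on $(t_1,t_2)$ gives
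$$z_r(t')\le z_r(t)+O(\theta^{-17/20}\bar d)+2|h_r(t')-h_r(t_2)|.$$
Beyond item 1, these neurons contribute at most $O(\theta^{3/20}\bar d)$.

Adding up, there is a number $\nu_0=\theta^{1+o(1)}$, independent of $t$ and $t'$, such that
$$d(t')+\nu_0\int_t^{t'}d\le d(t)+o(\bar d).$$
Applying this with a maximizer of $d$ as the right endpoint gives $\bar d\le2d(t)$. It then gives $\nu_0\int_t^\infty d\le2d(t)$. Hence $\int_t^\infty d\le(2M/\nu_0)e^{-\nu_0t/2}$. For $t\ge1/\nu_0$,
$$d(t)\le2\nu_0\int_{t-1/\nu_0}^td=O(e^{-\nu_0t/2}).$$
For smaller $t$, the same bound follows from $d\le M$. Since $\nu_0\ll\gamma$, it also holds for $d^*$. Lemma 3 gives $\ell=O((d^*)^2)=O(e^{-\nu_0t})$, and $\theta\asymp\lambda_0$. ∎

### A.9 Proof of Theorem 2

By Lemma 7, the sum $\langle2h-z\rangle_{\mathcal R\setminus\mathcal S(1.7A)}$ vanishes on $[0,T]$. Lemma 4(a) then gives
$$2d\ge\Big(\frac{0.2}\pi-\frac5L\Big)\theta A\ge\frac{\theta A}{20}.$$
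Since $M\ge40L$, we get $\ell\ge d^2\ge\theta\ge\lambda_0$ on $[0,T]$.

It remains to bound $T$ from below, so assume $T<\infty$. Lemmas 5 and 7 give $\zeta(T)=Z$. In particular $T>t_0$. Lemma 3 gives $d\ge M/3$ on $[0,t_0]$, so $\zeta(t_0)\ge cMt_0^2\gg D$.

Choose $C_1=C_1(b)$ with $2\|\varphi\|+A\le C_1A$ on $[0,T]$. A neuron of $\mathcal S(-C_1A)$ that is not captured initially starts in the gap, at distance at least $C_1A$ from its upstream end. By (5) and $\zeta\ge0$, it cannot leave through that end before being captured. Since $\zeta(t_0)\gg D$, it is captured by time $t_0$.

Lemma 4(a,b) therefore gives
$$d\le C\theta A+\theta^{-o(1)}G\qquad\text{on }[t_0,T].$$
Let $t_1$ be the time at which $\zeta=Z/2$. After $t_1$, $G$ is smaller than every power of $\theta$, so $d\le C\theta A$. Integrating the equation for $\zeta$ over $(t_1,T]$ gives
$$\gamma Z/2\le C\theta A(T+1)+\dot\zeta(t_1).$$
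Both $\theta A$ and $\dot\zeta(t_1)=O(\theta^{-1/2})$ are $o(\gamma Z)$. Hence
$$T\ge\frac{c\gamma Z}{\theta A}=\frac{c\gamma}{L\theta^2}\ge\frac cL\,\lambda_0^{-3/2}.\qquad∎$$
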